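# The Exact Price of Non-Convexity in Safe Linear Bandits, With and Without a Known Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits that must satisfy an unknown linear constraint in every round, on a feature set that may be non-convex or discrete. Under a local assumption with a probing radius $\epsilon$ and a margin $\iota$ at the optimum, the NCS-LUCB algorithm has regret $\tilde O\big(\frac{d\sqrt T}{\epsilon}(\frac1\iota+\frac1\tau)\big)$. Here $d$ is the dimension, $T$ the horizon and $\tau$ the safety threshold, and the algorithm must be given $\iota$.

We determine the minimax high-probability regret of this problem up to a universal constant. For unit noise, constant confidence and $\iota\le\tau$, it is
$$\Theta\Big(\min\Big\{T,\ \frac{d\sqrt T}{\tau}+\frac{d^2}{\epsilon^2\iota^2}\Big\}\Big).$$
We also settle the case of unknown $\iota$. Our algorithm has one tuning parameter, and for every competing learner some value of it is as good, up to a universal constant, at all margins simultaneously. It follows that the guarantee of NCS-LUCB cannot be attained without knowing $\iota$. A learner that keeps $\sqrt T$ regret must pay $\iota^{-4}$ in place of $\iota^{-2}$, and this suffices.

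## 1 Introduction

In a linear bandit, a learner repeatedly chooses an action whose mean reward is an unknown linear function of its features. In dosing, investment or energy management, each action also has an unknown cost, and exceeding a threshold even once is unacceptable. If the feature set is star-convex, a doubtful action can be shrunk until it is provably safe, and regret $\tilde O(d\sqrt T/\tau)$ is attainable (Pacchiano et al., 2024). A discrete or disconnected set need not contain the shrunken action.

The paper *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces*, cited below as [NCS], showed that two local conditions restore sublinear regret. Every direction must contain a short action of length at least $\epsilon$, and the optimum must have a margin $\iota$. Their upper bound multiplies $\sqrt T$ by $1/(\epsilon\iota)$, whereas their lower bound is $\max\{d\sqrt T,1/(\epsilon\iota^2)\}$. They leave adaptation to an unknown $\iota$ as an open problem.

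**Our contribution.**

**1.** We give an algorithm whose $\sqrt T$ term contains neither $\epsilon$, nor $\iota$, nor a logarithm of $T$ (Theorem 1). It is safe on every feature set. It competes with every action that satisfies a weakened form of the local conditions, whether or not that action is optimal.

**2.** We prove a matching lower bound (Theorem 2). The match is up to a universal constant in all parameters, including the noise and confidence levels.

**3.** We characterize the guarantees that are possible when $\iota$ is unknown (Theorem 3 and Corollary 1).

**Related works.** An initial phase of safe exploration goes back to Amani et al. (2019). The closest result to our upper bound is that of Roknilamouki et al. (2025), who use such a phase in non-convex linear MDPs. They already obtain an additive term in $1/(\epsilon^2\iota^2)$. Their leading term scales as $d^{3/2}$ with logarithmic factors. They also require a full ball around the initial action and a segment at every safe point near the boundary.

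Our second stage follows the direction elimination of Hutchinson et al. (2024). Wang (2026) removes logarithms from unconstrained phased elimination through phase-dependent confidence levels, a device we also use.

Our lower bounds pass through feasibility testing, studied for linear bandits by Gangrade et al. (2024). See [OVE] for the closely related problem of estimating the optimal value. We prove the testing bound we need (Lemma 5) as a tool and do not count it among our contributions. Limits on adaptation in other bandit problems appear in Lattimore (2015) and Locatelli & Carpentier (2018).

## 2 Problem Formulation

We identify actions with their features, which form a known set $\mathcal F\subset\mathbb R^d$. In round $t\in[T]$ the learner picks $x_t\in\mathcal F$ and observes $r(x_t)+\eta_t$ and $c(x_t)+\zeta_t$. Given the past and $x_t$, each noise variable is centered and $\sigma$-sub-Gaussian.

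**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. We write $[a,1]x=\{\alpha x:a\le\alpha\le1\}$. The pseudo-inverse of $V$ is $V^+$, and $\|x\|_{V^+}^2=x^\top V^+x$.

**Instantaneous hard constraint.** An action is *safe* if $c(x)\le\tau$, where $\tau\in(0,1]$ is known. We assume $\sigma\ge\tau$ throughout. For the upper bound this can be arranged by enlarging $\sigma$.

**Performance metric.** Let $x^*$ be a safe action of maximal reward. Then $\mathrm{Regret}(T)=\sum_{t\le T}(r(x^*)-r(x_t))$.

The next two assumptions are those of [NCS].

**Assumption 1.** *We have $r(x)=\langle x,\theta\rangle$ and $c(x)=\langle x,\gamma\rangle$ with $\|\theta\|,\|\gamma\|\le\sqrt d$. Every $x\in\mathcal F$ has $\|x\|\le L\le1$ and $r(x),c(x)\in[0,1]$.*

**Assumption 2.** *$0\in\mathcal F$.*

By Cauchy–Schwarz, every action in $\mathcal F_0=\{x\in\mathcal F:\|x\|\le\tau/\sqrt d\}$ is safe.

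## 3 Non-Convex Feature Spaces

**Assumption 3 (Local Point Assumption of [NCS]).** *Let $0<\epsilon<\tau/\sqrt d$ and $\iota>0$. For each nonzero $x\in\mathcal F$ there is $s\in[\epsilon,\tau/\sqrt d]$ with $sx/\|x\|\in\mathcal F$. Moreover, $c(x^*)\le\tau-\iota$ or $[\frac{\tau}{\tau+\iota},1]x^*\subset\mathcal F$.*

Our lower bounds hold under Assumption 3. Our upper bound needs only the following notion.

**Definition 1.** *A safe action $z$ is $(\epsilon,\iota)$-reachable if*

1. *$\epsilon z\in\mathrm{conv}(\mathcal F_0\cup-\mathcal F_0)$, and*
2. *$c(z)\le\tau-\iota$ or $[\frac{\tau}{\tau+\iota},1]z\subset\mathcal F$.*

**Comparison with Assumption 3.** Under Assumption 3, the point $(\epsilon/L)x^*$ lies between $0$ and a point of $\mathcal F_0$. Hence $x^*$ is $(\epsilon/L,\iota)$-reachable. Definition 1 does not need a short action in each direction. For example, $d$ linearly independent short actions give its first condition for all $z$, with some common $\epsilon>0$.

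## 4 Our Approach

For $\eta\in(0,1)$ put
$$D_\eta=d\big(d+\log\tfrac1\eta\big),\qquad \beta_\eta=2\sigma\sqrt{d+\log\tfrac1\eta}.$$
Fix $\delta\in(0,\frac12)$, and let $D=D_\delta$ and $J=\lceil\log_2(2/\tau)\rceil$.

An *$n$-design* on a set $Z$ is a list $z_1,\dots,z_n\in Z$ such that $V=\sum_iz_iz_i^\top$ has range $\mathrm{span}\,Z$ and $\|z\|_{V^+}^2\le3d/n$ for all $z\in Z$. Playing it gives the estimate $\hat c(x)=x^\top V^+\sum_iz_iy_i$, where the $y_i$ are the observed costs. The estimate $\hat r$ is defined likewise.

Let $K$ be the least nonnegative integer with $4^K\sigma^2D\ge T$. Set
$$w_k=2^{-k},\qquad a_k=\frac{\tau}{\tau+w_k},\qquad n_k=\Big\lceil192\,\sigma^2D_{\delta_k}\big(2^k+\tfrac1\tau\big)^2\Big\rceil,$$
where $\delta_k=\delta/(6J)$ for $k<J$, and $\delta_k=2^{k-K}\delta/6$ for $J\le k\le K$.

---

**Algorithm 1** Probe-then-Eliminate, PTE$(B)$

**Require:** $\mathcal F,\tau,\sigma,\delta,T$ and an integer budget $B\ge2d$. Stop after $T$ rounds.

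1. Play a $B$-design on $\mathcal F_0$, obtaining $V$ and $\hat c$.
2. Set $\bar c(x)=\hat c(x)+\beta_{\delta/3}\|x\|_{V^+}$ on $\mathrm{span}\,\mathcal F_0$, and $\bar c(x)=\infty$ elsewhere.
3. Set $\rho(x)=\tau/\max\{\tau,\bar c(x)\}$ and $G_0=\{x\in\mathcal F:[\rho(x),1]x\subset\mathcal F\}$.
4. **For** $k=0,\dots,K$:
   - Let $\psi_k(x)=\max\{\rho(x),a_k\}\,x$.
   - Play an $n_k$-design on $\{0\}\cup\psi_k(G_k)$, obtaining $\hat r_k$ and $\hat c_k$.
   - Let $G_k'=\{x\in G_k:\hat c_k(x)\le\tau+w_k/4\}$.
   - Let $G_{k+1}=\{x\in G'_k:\hat r_k(x)\ge a_{k+1}\sup_{y\in G_k'}\hat r_k(y)-w_k\}$.

---

**Probing.** Lines 1–3 keep the actions that are certified safe or are joined to a certified point by a radial segment. The non-convexity of $\mathcal F$ plays no further role, since $\psi_k(x)\in\mathcal F$ for all $x\in G_0$.

**Elimination.** Phase $k$ halves the uncertainty about each remaining candidate by playing safe multiples of the candidates. Since $n_K\ge T$, the horizon is reached by phase $K$. Neither $\epsilon$ nor $\iota$ is an input.

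## 5 Analysis

### 5.1 Main Results

Define
$$W=\frac{\sigma^2JD_{\delta/J}}{\tau^2},\qquad S=\frac{\sigma\sqrt{DT}}{\tau}+W,\qquad N(\epsilon,\iota)=\frac{144\,\sigma^2D}{\epsilon^2\iota^2}.$$

**Theorem 1.** *There is a universal constant $C$ for which the following holds under Assumptions 1 and 2. With probability at least $1-\delta$, PTE$(B)$ plays only safe actions and*
$$\sum_{t=1}^T\big(r(z)-r(x_t)\big)\le\min\{T,\ B+CS\}$$
*for every $z$ that is $(\epsilon,\iota)$-reachable for some pair with $N(\epsilon,\iota)\le B$.*

*In particular, under Assumption 3 the budget $B=\max\{2d,\lceil N(\epsilon/L,\iota)\rceil\}$ gives $\mathrm{Regret}(T)\lesssim\min\{T,\ S+N(\epsilon/L,\iota)\}$.*

**Comparison with Theorem 1 in [NCS].** Take $L=\sigma=1$ and constant $\delta$. The coefficient of $\sqrt T$ falls from order $\frac{d\log T}{\epsilon}(\frac1\iota+\frac1\tau)$ to $\frac d\tau$. The new additive term loses nothing at short horizons, because $\min\{T,N\}\le\sqrt{TN}\lesssim d\sqrt T/(\epsilon\iota)$.

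For the remaining results, fix
$$L=1,\quad d\ge3,\quad\tau\le\tfrac14,\quad\sigma\ge\tau,\quad\delta\le\tfrac1{16},\quad0<\epsilon<\tau/\sqrt d,\quad T\ge1,$$
and let $\iota$ range over $(0,\frac18]$. A learner $\pi$ may be randomized and may know $\mathcal F$ and all the fixed parameters.

Let $R_\pi(\iota)$ be the least $R\ge0$ such that, on every instance satisfying Assumptions 1–3 with margin $\iota$,
$$\Pr\big(\text{all actions are safe and }\mathrm{Regret}(T)\le R\big)\ge1-\delta.$$
Set $R_\pi(\iota)=\infty$ if there is no such $R$. The instance classes are nested, so $R_\pi$ is nonincreasing.

**Theorem 2 (Minimax regret).** *For every $\iota$,*
$$\inf_\pi R_\pi(\iota)\asymp\min\Big\{T,\ \frac{\sigma\sqrt{DT}}{\tau}+\frac{\sigma^2D}{\epsilon^2\iota^2}+\frac{\sigma^2JD_{\delta/J}}{\tau^2}\Big\}.$$

**Remark 1.** The last term, $W$, is $\lesssim N(\epsilon,\iota)$ if $\iota\le\tau$ or $J\le20d$, because $\epsilon^{-2}>d/\tau^2$. This gives the formula in the abstract. The lower-bound term $1/(\epsilon\iota^2)$ of [NCS] is thus short by a factor $d^2/\epsilon$.

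**Adapting to unknown $\iota$.** A learner that is not given $\iota$ is judged by the whole function $R_\pi$.

**Theorem 3 (Adaptation frontier).** *For every learner $\pi$ and all margins $\iota,\iota'$,*
$$R_\pi(\iota)<T/2\quad\Longrightarrow\quad R_\pi(\iota')\gtrsim N(\epsilon,\iota).\tag{1}$$
*Moreover, for every $\pi$ there is a single budget $B$ such that $R_{\mathrm{PTE}(B)}(\iota)\lesssim R_\pi(\iota)$ for all $\iota$.*

So at every margin, a learner pays the full price of the smallest margin at which it has a nontrivial guarantee. Up to constants, the optimal functions $R_\pi$ are step functions with a single jump.

**Corollary 1.** *With $B=2d+\lceil\sigma\sqrt{DT}/\tau\rceil$, for all $\iota$,*
$$R_{\mathrm{PTE}(B)}(\iota)\lesssim S+\frac{\sigma^2\tau^2D}{\epsilon^4\iota^4}.\tag{2}$$
*Let $a,p>0$. Consider bounds that hold for all $T$ and $\iota$, for some learners $\pi_T$ independent of $\iota$ and some constant $A$ independent of $T$ and $\iota$.*

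1. *The bound $R_{\pi_T}(\iota)\le A(\sqrt T+\iota^{-p})$ is achievable if and only if $p\ge4$.*
2. *The bound $R_{\pi_T}(\iota)\le AT^a\iota^{-p}$ is achievable if and only if $a\ge\max\{\frac12,\frac2{2+p}\}$.*

[NCS] suggest learning $\iota$ with a bandit-over-bandit scheme. Part 2 with $p=1$ shows that no scheme can retain their $\tilde O(\sqrt T/\iota)$ bound, since the best exponent of $T$ is then $2/3$.

### 5.2 Why the Margin Cannot Be Learned

**Toy example.** This example is for intuition only. Let $\mathcal F=\{0,\epsilon e_1,e_1,\epsilon e_2,e_2\}$, with $r(e_1)=\frac12$, $r(e_2)=1$, $c(e_1)=0$ and $c(e_2)=\tau\pm\iota$.

With the minus sign, $e_2$ is optimal and has margin $\iota$. With the plus sign, $e_1$ is optimal and has the much larger margin $\tau$. The only safe way to tell the two apart is to play $\epsilon e_2$ about $\sigma^2/(\epsilon\iota)^2$ times. A learner that succeeds on the first instance must therefore spend those rounds on the second as well.

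### 5.3 Outline of Proof for Theorem 1

Lemmas 1–4 are proved in Appendix A. We may assume $B<T$. Otherwise only actions of $\mathcal F_0$ are played and the theorem is trivial.

**Step 1.** We first control the estimates.

**Lemma 1.** *Every nonempty bounded $Z\subset\mathbb R^d$ has an $n$-design for each $n\ge2d$. If the design is chosen from past data and then played, then with conditional probability at least $1-\eta$ we have $|\hat c(x)-c(x)|\le\beta_\eta\|x\|_{V^+}$ for all $x\in\mathrm{span}\,Z$. The same holds for $\hat r$.*

**Definition 2.** *Let $\mathcal E$ be the event that both of the following hold.*

- *$|\hat c(x)-c(x)|\le\beta_{\delta/3}\|x\|_{V^+}$ on $\mathrm{span}\,\mathcal F_0$.*
- *In every completed phase $k<K$, both $|\hat r_k-r|$ and $|\hat c_k-c|$ are at most $w_k/4$ on $G_k$.*

**Lemma 2.** *$\Pr(\mathcal E)\ge1-\delta$.*

**Step 2.** Probing retains every comparator, and elimination approaches the best retained action. Let $r^\circ=\sup\{r(x):x\in G_0,\ c(x)\le\tau\}$. The action $0$ is included in this supremum.

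**Lemma 3.** *On $\mathcal E$, the set $G_0$ contains every $(\epsilon,\iota)$-reachable action with $N(\epsilon,\iota)\le B$.*

**Lemma 4.** *On $\mathcal E$, for every phase $k$ that is started and every $x\in G_k$, the action $\psi_k(x)$ is safe and has reward at least $r^\circ-6w_k/\tau$. Moreover, $G_k\neq\emptyset$.*

The point $0$ is added in line 4 only so that the algorithm is defined when $G_k$ is empty. When $G_k\ne\emptyset$, the algorithm takes its design on $\psi_k(G_k)$ itself, which is also a design on $\{0\}\cup\psi_k(G_k)$. Lemma 4 then covers every action played after probing.

**Step 3.** Probing costs at most $B$. The phases $k<J$ cost $O(W)$, and the later phases cost $O(\sigma\sqrt{DT}/\tau)$. The sums are carried out in Appendix B.

## 6 Conclusion

Under the Local Point Assumption, the parameters $\epsilon$ and $\iota$ enter the minimax regret only through an additive term of order $\sigma^2d(d+\log\frac1\delta)/(\epsilon\iota)^2$. When $\iota$ is unknown, fixing a probing budget in advance is optimal up to a constant. These results are statistical and concern a fixed feature set. We do not address changing contexts or efficient computation on infinite sets.

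---

**Organization of appendix.** Appendices A and B prove Theorem 1. Appendix C proves a testing bound, and Appendix D proves one lower bound for each term of the rate. Appendix E deduces Theorems 2 and 3 and Corollary 1.

## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** Existence follows from the exchange argument of Madan et al. (2019). Work in $\mathrm{span}\,Z$, of dimension $m\le d$. The case $m=0$ is trivial.

Choose $z_1,\dots,z_n$ so that $\det V$ is within a factor $1+\frac1{2n}$ of its supremum. For $z\in Z$ put $g=\|z\|^2_{V^{-1}}$. For each $i$,
$$\frac{\det(V-z_iz_i^\top+zz^\top)}{\det V}=\big(1-\|z_i\|^2_{V^{-1}}\big)(1+g)+(z^\top V^{-1}z_i)^2\le1+\frac1{2n}.$$
Summing over $i$ gives $(n-m)(1+g)+g\le n+\frac12$. Hence $g\le\frac{m+1/2}{n-m+1}\le\frac{3d}n$.

For $x\in\mathrm{span}\,Z$, the estimation error is at most $\|x\|_{V^+}\|\xi\|$, where $\xi=(V^+)^{1/2}\sum_iz_i\zeta_i$. The design is fixed before it is played, so conditionally $\mathbb E\exp\langle v,\xi\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. Averaging over $v\sim\mathcal N(0,I/(2\sigma^2))$ gives $\mathbb E\exp(\|\xi\|^2/(4\sigma^2))\le2^{d/2}$. By Markov's inequality, $\Pr(\|\xi\|>\beta_\eta)\le\eta$. $\square$

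**Proof of Lemma 2.** Since $\sigma\ge\tau$, we have $n_k\ge2d$. Also $2^k+1/\tau=1/(a_kw_k)$. Lemma 1 at level $\delta_k$ bounds the error on $\psi_k(G_k)$ by
$$\sqrt{12\sigma^2D_{\delta_k}/n_k}\le a_kw_k/4.$$
By linearity, the error on $G_k$ is at most $w_k/4$. The total failure probability is at most $\delta/3+2\sum_{k<K}\delta_k\le\delta$. $\square$

**Proof of Lemma 3.** Let $z$ be such an action. The seminorm $\|\cdot\|_{V^+}$ is convex and even, so $\|z\|_{V^+}\le\epsilon^{-1}\sqrt{3d/B}$. Since $D_{\delta/3}\le3D$,
$$\bar c(z)\le c(z)+2\beta_{\delta/3}\|z\|_{V^+}\le c(z)+\frac{12\sigma}{\epsilon}\sqrt{\frac DB}\le c(z)+\iota.$$
If $c(z)\le\tau-\iota$, then $\rho(z)=1$. Otherwise $\rho(z)\ge\frac\tau{\tau+\iota}$ and the segment condition of Definition 1 applies. In both cases $z\in G_0$. $\square$

**Proof of Lemma 4.** We begin with an observation.

(∗) *If $x\in G_0$ and $c(x)\le\tau+w_k$, then $\psi_k(x)$ is safe and belongs to $G_0$.*

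Safety holds because $\rho(x)c(x)\le\tau$ on $\mathcal E$ and $a_kc(x)\le\tau$. For membership, write $\psi_k(x)=\alpha x$, where $\alpha\in[\rho(x),1]$ and $\alpha>0$. Since $\bar c$ is positively homogeneous, $\rho(\alpha x)=\rho(x)/\alpha$. The segment required of $\alpha x$ is therefore part of $[\rho(x),1]x$.

Fix a safe $x^\circ\in G_0$ with $r(x^\circ)\ge r^\circ-w_K/2$. We show by induction that $x^\circ\in G_k$ and that every $x\in G_k$ satisfies
$$c(x)\le\tau+w_k,\qquad r(x)\ge a_kr^\circ-4w_k.\tag{3}$$
For $k=0$ this follows from $r,c\in[0,1]$.

Assume the claim for a completed phase $k<K$. Then $x^\circ\in G_k'$ and $\hat r_k(x^\circ)\ge r^\circ-3w_k/4$. Each $y\in G'_k$ has $c(y)\le\tau+w_{k+1}$. By (∗), $a_{k+1}r(y)\le r(\psi_{k+1}(y))\le r^\circ$. Hence
$$a_{k+1}\hat r_k(y)\le r^\circ+w_k/4\le\hat r_k(x^\circ)+w_k,$$
so $x^\circ\in G_{k+1}$. Every $x\in G_{k+1}$ satisfies
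$$r(x)\ge a_{k+1}\hat r_k(x^\circ)-\tfrac54w_k\ge a_{k+1}r^\circ-4w_{k+1}.$$
This completes the induction.

Safety now follows from (∗) and (3). Finally,
$$r^\circ-r(\psi_k(x))\le r^\circ-a_kr(x)\le(1-a_k^2)+4w_k\le6w_k/\tau.\qquad\square$$

## B Proof of Theorem 1

Work on $\mathcal E$. All actions are safe by Lemma 4. By Lemma 3 it suffices to bound $\sum_t(r^\circ-r(x_t))$. Each term is at most $1$, so probing contributes at most $B$.

For $k<J$ we have $2^k<2/\tau$ and $D_{\delta_k}\le3D_{\delta/J}$. Thus $\sum_{k<J}n_k\lesssim W$.

For $J\le k\le K$ we have $1/\tau\le2^k$ and $D_{\delta_k}\le(3+K-k)D$. By Lemma 4, these phases contribute at most
$$\sum_{k=J}^K\frac{6n_kw_k}\tau\lesssim\frac{\sigma^2D}\tau\sum_{k\le K}(3+K-k)2^k\lesssim\frac{\sigma^2D\,2^K}\tau.$$
If such phases exist, then $K\ge1$ and so $4^{K-1}\sigma^2D<T$. The last expression is then at most $2\sigma\sqrt{DT}/\tau$.

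The final claim follows from Section 3 and $d\le S$. $\square$

## C A Testing Lemma

All lower bounds use independent $\mathcal N(0,\sigma^2)$ noise. We use the following standard facts (Lattimore & Szepesvári, 2020, Chapters 14–15), where $\mathrm{kl}$ is the binary relative entropy.

- The divergence $\mathrm{KL}(P,Q)$ between two laws of a stopped history is $\frac1{2\sigma^2}$ times the $P$-expected sum of the squared differences between the means of the observations made.
- For each event $E$, we have $\mathrm{KL}(P,Q)\ge\mathrm{kl}(P(E),Q(E))$ and $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P,Q))$.
- The function $\mathrm{kl}$ is jointly convex. It satisfies $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\log\frac1y-\log2$.

A *detection problem* in $\mathbb R^m$ consists of a vector $\mathbf e$ and finite nonempty sets $U,H_0,H_1$. For all $u\in U$ and $h\in H_0\cup H_1$ we require
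$$\tfrac12\le\|u\|\le1,\qquad\langle\mathbf e,u\rangle=1,\qquad0\le\langle h,u\rangle\le3,\qquad\|\mathbf e\|,\|h\|\le\sqrt m.$$
We also require $\min_u\langle h,u\rangle\ge1$ for $h\in H_0$, and $\min_u\langle h,u\rangle=0$ for $h\in H_1$.

An *$(n,\lambda)$-test* makes at most $n$ adaptive queries $(u,s)\in U\times[0,\lambda]$. Each query returns $s\langle h,u\rangle$ plus noise. For $i\in\{0,1\}$ and every $h\in H_i$, the test must output $i$ with probability at least $1-\delta$.

**Lemma 5.** *There is a universal $c_0>0$ with the following property. For each $m\ge1$ and $\delta\le\frac1{16}$, there is a detection problem in $\mathbb R^m$ for which every $(n,\lambda)$-test has*
$$n\ge c_0\,\sigma^2m\big(m+\log\tfrac1\delta\big)/\lambda^2.$$

**Proof.** Let $m_0$ be a sufficiently large universal constant.

*Case 1: $m\le\max\{m_0,\log\frac1\delta\}$.* Let $U$ be the standard basis and $\mathbf e$ the all-ones vector. Put $H_0=\{\mathbf e\}$ and $H_1=\{\mathbf e-u:u\in U\}$. Under $h=\mathbf e$, some $u$ is queried at most $n/m$ times in expectation. Comparing with $\mathbf e-u$ gives
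$$\frac{n\lambda^2}{2m\sigma^2}\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta,$$
which suffices in this case.

*Case 2: all other $m$.* It suffices to prove $n\gtrsim\sigma^2m^2/\lambda^2$. We use a form of soft covering (Han & Verdú, 1993) that holds for all adaptive tests at once.

Let $q=m-1$, $\mu=\mathcal N(0,I_q/q)$ and $M=\lceil\exp(q/1000)\rceil$. Draw $v_1,\dots,v_{2M}$ independently from $\mu$. Let $\mu_1$ and $\mu_0$ be the empirical measures of the first and last $M$ points. Let $\mathcal Q$ be the class of sets $\{f>0\}$, where $f$ is a polynomial of degree at most two. With probability tending to one as $q\to\infty$:

- (a) $\|v_i\|^2\in[\frac12,2]$ and $|\langle v_i,v_j\rangle|\le\frac14$ for all $i\ne j$;
- (b) $\sup_{A\in\mathcal Q}|\mu_i(A)-\mu(A)|\le M^{-1/3}$ for $i=0,1$.

Indeed, Gaussian and $\chi^2$ tail bounds show that (a) fails with probability $O(M^2\exp(-q/64))$. For (b), the expected uniform deviation of $M$ samples over a class of VC dimension $\nu$ is $O(\sqrt{\nu/M})$ (Vershynin, 2018, Theorem 8.3.23). Here $\nu\le(q+1)^2$, and Markov's inequality applies.

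Fix points satisfying (a) and (b). Define $\mathbf e=(2,0)$, $h_v=(4,-4v)$ and $u_i=\frac12(1,v_i/\|v_i\|^2)$. Let
$$U=\{u_i:i\le M\},\qquad H_1=\{h_{v_i}:i\le M\},\qquad H_0=\{h_{v_i}:i>M\}.$$
Then $\langle h_v,u_i\rangle=2-2\langle v,v_i\rangle/\|v_i\|^2$. This is $0$ for $v=v_i$, and it lies in $[1,3]$ for $v=v_j$ with $j\ne i$. The norm conditions hold for $m\ge48$.

Run a test on $h_v$ with $v\sim\mu$, and let $\omega$ be its transcript, including its random seed. Given the past, $v$ is Gaussian with covariance at most $I_q/q$. The mean of the next observation therefore has conditional variance at most $8\lambda^2/q$. By the chain rule, the mutual information $I$ between $v$ and $\omega$ satisfies
$$I\le\frac{4n\lambda^2}{q\sigma^2}.\tag{4}$$

Write $P_v$ for the law of $\omega$ given $v$, and $P_\mu,P_{\mu_i}$ for its mixtures. Let $\Lambda_\omega(v)=\frac{dP_v}{dP_\mu}(\omega)$. For fixed $\omega$, the function $\log\Lambda_\omega$ has degree at most two in $v$. Its superlevel sets therefore lie in $\mathcal Q$. Integrating (b) over the levels up to $Y=M^{1/6}$ gives
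$$\int\Lambda_\omega\,d\mu_i\ge\int\min\{\Lambda_\omega,Y\}\,d\mu-M^{-1/6}\ge1-\int\Lambda_\omega\mathbf 1\{\Lambda_\omega>Y\}\,d\mu-M^{-1/6}.$$
Consequently,
$$\mathrm{TV}(P_\mu,P_{\mu_i})=\mathbb E_{P_\mu}\Big(1-\int\Lambda_\omega\,d\mu_i\Big)_+\le\Pr(\Lambda_\omega(v)>Y)+M^{-1/6},$$
where the probability is under the joint law of $(v,\omega)$.

Under that law, $\log\Lambda_\omega(v)$ has mean $I$. Its negative part has mean at most $\sup_{0<x<1}x\log\frac1x<1$. By Markov's inequality, the probability above is at most $6(I+1)/\log M$.

A valid test has $\mathrm{TV}(P_{\mu_0},P_{\mu_1})\ge\frac78$. Thus $6(I+1)/\log M+M^{-1/6}\ge\frac7{16}$. This gives $I\gtrsim q$ when $m_0$ is large, and (4) finishes the proof. $\square$

## D Three Lower Bounds

### D.1 The probing term

**Lemma 6.** *Implication (1) holds.*

**Proof.** As in the lower bound of [NCS], we combine short actions with detached outer segments. Take the detection problem of Lemma 5 with $m=d-1$, and let $f$ be the remaining coordinate vector. Let
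$$\mathcal F=[0,1]f\ \cup\ \{\epsilon u/\|u\|:u\in U\}\ \cup\ \bigcup_{u\in U}\big[\tfrac\tau{\tau+\iota},1\big]u.$$
Call the actions of the second set *probes* and those of the third *outer*. Put $\theta=\mathbf e+f/2$ and $\gamma=\tau\mathbf e+2\iota h$.

Costs lie in $[0,\tau+6\iota]\subset[0,1]$, rewards lie in $[0,1]$, and $\|\theta\|,\|\gamma\|\le\sqrt d$. Each direction contains an action of length $\epsilon$. Probes are safe and have reward at most $2\epsilon<\frac13$.

- If $h\in H_0$, every outer action costs at least $\frac{\tau(\tau+2\iota)}{\tau+\iota}>\tau$. The optimum is $f$, with reward $\frac12$. Assumption 3 holds with every margin, in particular with $\iota'$.
- If $h\in H_1$, some $u\in U$ has cost $\tau$ and reward $1$. Assumption 3 holds with margin $\iota$.

Suppose $R_\pi(\iota)<T/2$ and $R_\pi(\iota')<\infty$. Let $n=\lfloor6R_\pi(\iota')\rfloor$. Simulate $\pi$, and output $1$ as soon as it selects an outer action or its $(n+1)$-th probe. If neither happens, output $0$. Only the costs of probes require queries, each of strength $2\iota\epsilon/\|u\|\le4\epsilon\iota$.

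Under $H_0$, each probe has regret at least $\frac16$. A safe run with regret at most $R_\pi(\iota')$ therefore produces output $0$. Under $H_1$, output $0$ implies regret at least $T/2$, which has probability at most $\delta$.

We have built an $(n,4\epsilon\iota)$-test. Lemma 5 gives $n\gtrsim\sigma^2D/(\epsilon\iota)^2$. $\square$

**Remark 2.** If $\iota,\iota'\le\tau$, finite feature sets suffice. Use $\{0,\epsilon f,f\}$, the probes and $U$, with $\gamma=(\tau-\iota)\mathbf e+2\iota h$. The same proof applies, with the slack condition of Assumption 3 in place of the segment condition.

### D.2 The square-root term

**Lemma 7.** *$R_\pi(\iota)\gtrsim\min\{T,\sigma\sqrt{DT}/\tau\}$ for every $\pi$.*

**Proof.** Take the problem of Lemma 5 with $m=d$, and let $\Delta=\min\{\tau,\frac\sigma2\sqrt{c_0D/T}\}$. Put
$$\mathcal F=\bigcup_{u\in U}[0,1]u,\qquad\theta=\mathbf e,\qquad\gamma=\tau\mathbf e+\Delta h.$$
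Assumptions 1–3 hold for every margin. Simulate $\pi$ with one query per round. Output $1$ exactly when it plays an action of reward greater than $\frac\tau{\tau+\Delta}$.

Under $H_0$ such an action is unsafe. Under $H_1$ the optimal reward is $1$, so output $0$ implies regret at least $T\Delta/(2\tau)$. If $R_\pi(\iota)<T\Delta/(2\tau)$, we obtain a $(T,\Delta)$-test. Lemma 5 then gives $T\ge c_0\sigma^2D/\Delta^2\ge4T$, a contradiction. $\square$

### D.3 The start-up term

**Lemma 8.** *If $J>20d$, then $R_\pi(\iota)\gtrsim\min\{T,W\}$ for every $\pi$.*

**Proof.** We apply Assouad's method at many scales. Suppose $R=R_\pi(\iota)<T/2$, and put $n=\lfloor2R\rfloor+1\le T$. Lemma 7 gives $R\gtrsim1$, so it suffices to show $n\gtrsim W$.

We have $JD_{\delta/J}\lesssim J^3\log\frac1\delta$ and $1/\tau>2^{J-2}\gtrsim J^3$. We are therefore done unless
$$n\le\frac{\sigma^2\log(1/\delta)}{32\tau^3},\tag{5}$$
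which we now assume.

*Instances.* Take $p$ blocks of $m+2$ coordinates, with $m\ge1$ and $p(m+2)\le d$. For $k\in[p]$, $\alpha\in[0,1]$ and $u\in[0,1]^m$, the action $(k,\alpha,u)$ equals
$$\frac\alpha{\sqrt3}\Big(1,\frac u{\sqrt m},\frac{\|u\|^2}m\Big)$$
on block $k$ and zero elsewhere. Call $\alpha$ its *amplitude*.

Given $v_k\in[0,1]^m$ and $\kappa_k\in\{0,2\tau\}$, let block $k$ of $\theta$ be $(\sqrt3,0,0)$. Let block $k$ of $\gamma$ be $3^{-1/2}(3\kappa_k+\|v_k\|^2/m,\,-2v_k/\sqrt m,\,1)$. Then
$$r=\alpha,\qquad c=\alpha\Big(\kappa_k+\frac{\|u-v_k\|^2}{3m}\Big).$$
Each block of $\theta$ and $\gamma$ has squared norm at most $3$. The feature set is compact and star-convex, and its rays have length at least $3^{-1/2}$. So Assumptions 1–3 hold.

Let $\ell=\lfloor\log_9\frac1{96\sqrt\tau}\rfloor$. Since $J>60$, we have $\ell\ge J/10$. For $b\in\{0,1\}^{p\times m\times\ell}$, let $P_b$ be the law of the run when all $\kappa_k=2\tau$ and
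$$v_{ki}=\sum_{j\le\ell}2\cdot3^{-j}b_{kij}.$$

*Step 1: each block reaches amplitude $\sqrt\tau$.* Fix $b$ and $k$. Let $Q$ be the law obtained by changing $\kappa_k$ to $0$. Let $E$ be the event that, in the first $n$ rounds, all amplitudes are at most $\frac12$ and those in block $k$ are at most $\sqrt\tau$.

Under $Q$ the optimal reward is $1$, so $E$ implies regret at least $n/2>R$. Thus $Q(E)\le\delta$.

Stop at round $n$, or earlier if an amplitude above $\sqrt\tau$ is selected in block $k$. Here and below, a stopped history includes the last action but not its feedback. By (5), the divergence between $P_b$ and $Q$ on this history is at most $2n\tau^3/\sigma^2\le\frac1{16}\log\frac1\delta$. Hence
$$P_b(E)\le\frac1{16}+\frac{\log2}{\log(1/\delta)}\le\frac5{16}.$$
Under $P_b$, safe actions have amplitude at most $\frac12$. So with $P_b$-probability at least $\frac58$, the run is safe and block $k$ exceeds amplitude $\sqrt\tau$ within $n$ rounds.

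*Step 2: safe actions reveal digits.* For $j\le\ell$ put $A_j=96\tau9^j\le\sqrt\tau$. Let $t_{kj}$ be the first round whose action $(k,\alpha,u)$ lies in block $k$ and has $\alpha>A_j$. Round its coordinate $u_i$ to the nearest possible value of $v_{ki}$, and let $\hat b_{kij}$ be the $j$-th digit of that value.

Two possible values that differ in digit $j$ are at least $3^{-j}$ apart. A wrong digit therefore forces $|u_i-v_{ki}|\ge3^{-j}/2$. If the action is safe for $b$, then $\|u-v_k\|^2<3m\tau/A_j=m9^{-j}/32$. In that case fewer than $m/8$ of the digits $(\hat b_{kij})_{i\le m}$ are wrong.

Let $C_{kij}(b)$ be the event that $t_{kj}\le n$, all actions through round $t_{kj}$ are safe for $b$, and $\hat b_{kij}=b_{kij}$. Let $b'$ denote $b$ with entry $(k,i,j)$ flipped. Averaging uniformly over $b,k,i,j$, define
$$P^+=\operatorname{avg}P_b(C_{kij}(b)),\qquad P^-=\operatorname{avg}P_{b'}(C_{kij}(b))=\operatorname{avg}P_b(C_{kij}(b')).$$
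Step 1 gives $P^+\ge\frac58\cdot\frac78=\frac{35}{64}$. The events $C_{kij}(b)$ and $C_{kij}(b')$ are disjoint, so $P^-\le\frac{29}{64}$.

When $m=1$, safe actions decode without error. On $C_{k1j}(b')$, the decoded digits then agree with $b$ at all levels below $j$ and disagree at level $j$. For fixed $b$ and $k$, these events are disjoint over $j$, and each implies an action unsafe for $b$. Thus $P^-\le\delta/\ell$ when $m=1$.

*Step 3: safe actions carry little information.* Stop at the earliest of round $n$, round $t_{kj}$, and the first round unsafe for $b$. The event $C_{kij}(b)$ is determined by this history. Let $\mathrm{KL}_{kij}(b)$ be the divergence between $P_b$ and $P_{b'}$ on it.

Every observed action in block $k$ has $\alpha\le A_j$ and $\alpha\|u-v_k\|^2\le3m\tau$. Put $g=2\cdot3^{-j}$, so that $g^2=384\tau/A_j$. Flipping entry $(k,i,j)$ changes the cost of such an action by at most $\frac{\alpha g}{3m}(2|u_i-v_{ki}|+g)$. The sum over $i$ of the squared changes is at most
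$$\frac{\alpha g^2}{9m^2}\big(8\alpha\|u-v_k\|^2+2m\alpha g^2\big)\lesssim\frac{\tau^2}m\cdot\frac\alpha{A_j}.$$

Each round uses one block, and $\sum_{j:A_j\ge\alpha}\alpha/A_j\le\frac98$. Hence $\sum_{k,i,j}\mathrm{KL}_{kij}(b)\lesssim n\tau^2/(m\sigma^2)$. Data processing and joint convexity give
$$n\gtrsim\frac{\sigma^2pm^2\ell}{\tau^2}\,\mathrm{kl}(P^+,P^-).$$

*Conclusion.* For $(p,m)=(1,d-2)$ we have $\mathrm{kl}(P^+,P^-)\gtrsim1$, so $n\gtrsim\sigma^2Jd^2/\tau^2$. For $(p,m)=(\lfloor d/3\rfloor,1)$ we have
$$\mathrm{kl}(P^+,P^-)\ge\tfrac12\log\tfrac\ell\delta-\log2\gtrsim\log\tfrac J\delta,$$
so $n\gtrsim\sigma^2Jd\log(J/\delta)/\tau^2$. Together these give $n\gtrsim W$. $\square$

## E Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** The upper bound is Theorem 1. Lemma 6 with $\iota'=\iota$ gives $R_\pi(\iota)\gtrsim\min\{T,N(\epsilon,\iota)\}$, and Lemma 7 gives the square-root term.

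If $J>20d$, Lemma 8 gives the term $W$. If $J\le20d$, then $D_{\delta/J}\lesssim D$, so $W\lesssim\sigma^2dD/\tau^2\lesssim N(\epsilon,\iota)$. Taking the largest of these lower bounds proves the theorem. $\square$

**Proof of Theorem 3.** Implication (1) is Lemma 6. Write its conclusion as $N(\epsilon,\iota)\le C_1R_\pi(\iota')$. Let $R_1=R_\pi(\frac18)$, which is the minimum of $R_\pi$.

Every budget satisfies $R_{\mathrm{PTE}(B)}\le T$. This handles all $\iota$ with $R_\pi(\iota)\ge T/2$, so we may assume $R_1<T/2$.

Set $B=\lceil C_1R_1\rceil$. By (1), $C_1R_1\ge N(\epsilon,\iota)\ge2d$ whenever $R_\pi(\iota)<T/2$. For such $\iota$, Theorems 1 and 2 give
$$R_{\mathrm{PTE}(B)}(\iota)\lesssim B+\min\{T,S\}\lesssim R_1\le R_\pi(\iota).\qquad\square$$

**Proof of Corollary 1.** If the stated budget is at least $N(\epsilon,\iota)$, the regret is $O(S)$. Otherwise $\sigma\sqrt{DT}/\tau<N(\epsilon,\iota)$, which gives $T\lesssim\sigma^2\tau^2D/(\epsilon\iota)^4$. This proves (2) and sufficiency in part 1.

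In the rest of the proof, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on everything except $T$ and $\iota$.

For necessity in part 1, take $T$ large and $\iota=(8A/T)^{1/p}$. Then $R_{\pi_T}(\iota)<T/2$. Implication (1) with $\iota'=\frac18$ gives $T^{2/p}=O(\sqrt T)$, so $p\ge4$.

For sufficiency in part 2, take $B=2d+\lceil T^a\rceil$. If $B\ge N(\epsilon,\iota)$, the regret is $O(T^a)$, because $a\ge\frac12$. Otherwise $\iota^{-2}=\Omega(T^a)$. Then $T^a\iota^{-p}=\Omega(T^{a(1+p/2)})=\Omega(T)$, and the trivial bound $T$ suffices.

For necessity in part 2, Theorem 2 gives $a\ge\frac12$. If $a\ge1$ there is nothing more to prove. If $a<1$, take $T$ large and $\iota=(4AT^{a-1})^{1/p}$, so that $R_{\pi_T}(\iota)\le T/4$. Implication (1) with $\iota'=\frac18$ gives $T^{2(1-a)/p}=O(T^a)$, that is, $a\ge2/(2+p)$. $\square$
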